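# From an Error Floor to $\sqrt{s/r}$: Near-Optimal Stationarity for Two-Sided Low-Rank Communication at Every Gradient Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided low-rank communication (TSR) trains an $m\times n$ weight matrix with $r\times r$ messages and $O((m+n)r)$ optimizer state. Its stationarity bound decays as $T^{-1/3}$, down to an approximation floor that the algorithm does not control. We give a variant, **TSR-Deflate**, that removes this floor with the same order of memory and at most $r^2$ synchronized numbers on every step. If $s\ge r$ singular values carry half of the gradient energy, its average squared gradient norm has leading term $\tilde O\big(\sqrt{(s/r)L\Delta_f\sigma^2/(NT)}\big)$ on $N$ workers. The method does not know $s$, and the noise may have any rank. A lower bound for all algorithms based on gradient–vector products matches this term up to $\log^2 n$ for every $s$. Consequently, rank-$r$ sketches attain the dense stochastic rate in the Schatten-$p$ norm, up to logarithms and uniformly in the dimensions, exactly when $p\ge4$.

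## 1 Introduction

Data-parallel training pays for gradient size twice, in synchronization and in optimizer memory. Dang et al. [1] reduce both costs by working with a core $U^\top GV\in\mathbb R^{r\times r}$. Their main theorem bounds the average of $\mathbb E\|\nabla f\|^2$ by $O(T^{-1/3})$, plus a refresh-mismatch term, plus a multiple of the gradient energy $\bar\Delta$ missed by the bases. They expect $\bar\Delta$ to be small because gradients have low intrinsic dimension.

Two obstacles stand between this expectation and a theorem. First, bases computed from a noisy gradient can miss even a rank-one true gradient. Second, the intrinsic dimension $s$ may be far below the matrix size and still far above the affordable rank $r$. Write
$$\varepsilon:=\sqrt{L\Delta_f\sigma^2/(NT)}$$
for the rate of dense parallel SGD. Even a bound of $\varepsilon$ on the energy of the top $r$ singular values gives only $(s/r)\varepsilon$ for the top $s$.

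We show that the correct rate is $\sqrt{s/r}\,\varepsilon$. To reach it, the sketch must avoid about $s$ of the noisiest directions while storing only $O(r)$ vectors. We arrange this by projecting the sketch away from a stream of noise samples, each discarded after use.

**Table 1.** Leading bounds on the average of $\mathbb E\|\nabla f\|^2$, for $n\le m$ and intrinsic dimension $s\ge r$.

| Method | State | Largest message | Bound |
|---|---|---|---|
| TSR-SGD [1] | $O(mr)$ | $O(mr)$ | $T^{-1/3}+\bar\Delta+{}$mismatch |
| GoLore [3], $N=1$ | $O(mr)$ | $mr$ | $(n/r)^{7/4}\varepsilon$ |
| Fresh random subspaces (folklore) | $O(mr)$ | $mr$ | $\sqrt{n/r}\,\varepsilon$ |
| GreedyLore [4] | $O(mn)$ | $mn$ | $O(\sigma/\sqrt{NT})$ |
| **TSR-Deflate** | $O(mr)$ | $r^2$ | $\log^2(en)\sqrt{s/r}\,\varepsilon$ |
| **Lower bound**, $r$ products per gradient | any | any | $\sqrt{s/r}\,\varepsilon$ |

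This paper makes three contributions.

- **Control of the whole spectrum at rank $r$.** One run bounds all singular values of the gradient, with no floor, no mismatch term and linear speedup in $N$ (Theorem 1).
- **Noise deflation without storage.** Streaming projections cut the sketched variance to $\tilde O(r\sigma^2/s)$ while perturbing the power iteration only in rank $s/2$ (Lemmas 1 and 3).
- **A matching lower bound.** The factor $\sqrt{s/r}$ is necessary for arbitrary randomized algorithms with the same gradient access (Theorem 2).

## 2 Related Work

**Low-rank optimizers.** GaLore [2] projects onto the singular vectors of a stochastic gradient. He et al. [3] show that this can fail and restore convergence with random subspaces. A fresh uniform frame satisfies $\mathbb EVV^\top=(r/n)I$, so the usual descent argument gives $\sqrt{n/r}\,\varepsilon$. This is the best floor-free rate we know for low-rank updates without a dense buffer. DRAM [5] mixes principal and random directions, and its stochastic bound still pays polynomially for the ambient dimension. Ori [6] tracks the dominant subspace by streaming PCA. Our bound replaces the ambient dimension by the intrinsic dimension of the true gradient.

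**Methods with dense components.** GreedyLore [4] and PowerSGD+ [7] use $m\times n$ error buffers. Residual correction [8] keeps low-rank momentum but applies full-rank updates. These methods lie outside the budget studied here.

**Techniques.** Our refresh builds on randomized subspace iteration [9] and its noisy version [10]. The projections are randomized Kaczmarz steps [11], and their telescoping identity is standard. The lower bound uses the chain of Carmon et al. [12] with noise at its frontier, as in Arjevani et al. [13]. Its stopped likelihood-ratio argument is in the spirit of Simchowitz et al. [14].

## 3 Method

### 3.1 Background: The TSR Floor

TSR-SGD [1] averages the cores $U^\top G_iV$, applies momentum, and lifts the result back with $U$ and $V$. It refreshes the bases by a randomized SVD of the current stochastic gradients.

Its floor cannot be removed by a better analysis, as a version of the example in [3] shows. Take $N=1$, $n>r$, $f(W)=\frac L2(W_{11}-1)^2$, initial point $0$, and noise $\pm2L\sum_{i=2}^{r+1}e_ie_i^\top$. Each stochastic gradient has rank $r+1$, so the oversampled SVD is exact and selects the noise block. Hence $W_{11}$ never moves.

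### 3.2 Problem Formulation

Let $f:\mathbb R^{m\times n}\to\mathbb R$ and $1\le r\le n\le m$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{S_p}$ for the Schatten norm, and $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ for singular values. Set
$$\|G\|_{(s)}^2:=\sum_{i\le s}\lambda_i(G)^2,\qquad \operatorname{tail}_s(G):=\sum_{i>s}\lambda_i(G)^2.$$
The letters $c,C$ denote positive universal constants.

The $N$ workers hold identical weights and share a random seed. In one *step*, each worker draws at most one stochastic gradient and multiplies it, or its transpose, by at most $r$ vectors. The workers then all-reduce at most $\mathcal B$ numbers. The TSR payload is $\mathcal B=r^2$.

### 3.3 TSR-Deflate: Refreshing Away from the Noise

Training proceeds in epochs, and the weights stay fixed within an epoch. With $L,\Delta_f,\sigma,\kappa$ as in Section 3.5, put
$$q=\lceil\log(en)\rceil,\qquad d=\lceil\kappa/N\rceil,\qquad \tau=2d+\lceil m/\mathcal B\rceil.$$

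To form a **noise probe**, every worker draws $d$ pairs $(G,G')$ of stochastic gradients and an independent standard Gaussian vector $z$ for each pair. The probe is the all-reduced sum
$$w=\sum(G-G')^\top z$$
over all $Nd$ pairs. It takes at most $\tau$ steps.

For each scale $s\in\mathcal S:=\{r,2r,4r,\dots\}\cap[r,n]$, define
$$k_s=\Big\lfloor\frac{s-r}{2q}\Big\rfloor,\qquad b_s=\Bigg\lceil\sqrt{\frac{r\sigma^2T}{sNL\Delta_f}}\Bigg\rceil,\qquad H_s=q(b_s+s\tau).$$
Let $\pi_r=q$, and let $\pi_s=1$ for $s>r$.

**Algorithm 1 (one epoch of TSR-Deflate).**

1. Draw $s\in\mathcal S$ with probability proportional to $\pi_s/H_s$. Independently, draw $J$ uniformly from $\{1,\dots,q\}$ and a uniformly random orthonormal frame $Z_0\in\mathbb R^{n\times r}$.
2. For $j=1,\dots,J$, transposing all gradients when $j$ is even:
   - **Deflate.** Set $V_j=Z_{j-1}$ and draw $u$ uniformly from $\{0,\dots,k_s\}$. For each of $u$ fresh probes $w$, replace $V_j$ by $(I-ww^\top/\|w\|^2)V_j$. A zero probe has no effect.
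   - **Multiply.** Accumulate the local products with $V_j$ for $b_s$ steps and all-reduce. This gives $Y_j=A_jV_j$, where $A_j$ is the average of $Nb_s$ fresh gradients.
   - **Factor.** Compute a thin QR factorization $Y_j=Z_jC_j$. Thus $C_j=Z_j^\top A_jV_j$ is a two-sided $r\times r$ core.
3. Wait until the epoch has lasted $H_s$ steps. Set $W\leftarrow W-\frac1LZ_JC_JV_J^\top$, transposing the update if $J$ is even.

### 3.4 Memory and Peak Communication

A worker stores only the current frame, one sketch and $O(1)$ vectors, and $A_j$ is never formed. Long messages are sent in pieces of size $\mathcal B$. A round takes at most $b_s+(k_s+r)\tau\le b_s+s\tau$ steps, so the epoch fits in $H_s$ steps. With $\mathcal B=r^2$, the peak payload is $r^2$, including the refresh.

### 3.5 Convergence Analysis

**Assumption (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(W_0)-\inf f\le\Delta_f$.

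**Assumption (Stochastic gradients).** Given the query point $W$, all draws are independent of each other and of the past. The workers' gradients satisfy $\frac1N\sum_i\mathbb EG_i=\nabla f(W)$. For some $\sigma>0$ and $\kappa\ge1$, the noises $\Xi_i=G_i-\mathbb EG_i$ satisfy
$$\mathbb E\|\Xi_i\|^2\le\sigma^2,\qquad \mathbb E\big[\|\Xi_i\|^2\,\mathbf 1\{\|\Xi_i\|^2>\kappa\sigma^2\}\big]\le\sigma^2/n.\tag{1}$$

The workers' mean gradients may differ arbitrarily. The second condition in (1) holds for some $\kappa$ whenever the squared noise norms are uniformly integrable. Examples are any fixed finite-variance noise law and any family with a bounded moment of order above two. Condition (1) is stronger than the bound on the core variance assumed in [1].

Let $W_t$ be the weights at step $t$, and for $r\le s\le n$ define
$$\varepsilon_s:=\sqrt{\frac sr\cdot\frac{L\Delta_f\sigma^2}{NT}}+\frac{s^2\tau}{r}\cdot\frac{L\Delta_f}{T}.$$

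**Theorem 1 (Stationarity at every rank).** *Under these assumptions, for every $T\ge1$, TSR-Deflate satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\sum_{i=1}^n\frac{\lambda_i(\nabla f(W_t))^2}{\varepsilon_{\max\{i,r\}}}\le Cq^2.\tag{2}$$
*In particular, simultaneously for all $r\le s\le n$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|^2\le Cq^2\varepsilon_s+\frac1T\sum_{t=0}^{T-1}\mathbb E\operatorname{tail}_s(\nabla f(W_t)).\tag{3}$$

**Corollary 1.** *Let $\widehat W$ be uniform over $W_0,\dots,W_{T-1}$.*

*(a) If $r\le s\le n$ and $\|\nabla f\|_{(s)}^2\ge\frac12\|\nabla f\|^2$ at every iterate, then $\mathbb E\|\nabla f(\widehat W)\|^2\le Cq^2\varepsilon_s$. The hypothesis always holds for $s=n$.*

*(b) If $T\ge n^3\tau^2NL\Delta_f/(r\sigma^2)$, then for all $2\le p\le\infty$,*
$$\mathbb E\|\nabla f(\widehat W)\|_{S_p}^2\le Cq^2\max\{1,\ n^{2/p-1/2}r^{-1/2}\}\,\varepsilon.$$

For the lower bound, a *product query* specifies a point $W$, a stochastic gradient $G$ drawn at $W$, and a vector $v$. The gradient may be new or one drawn earlier at that point. The query returns $Gv$ or $G^\top v$, as the algorithm chooses. Memory, communication and adaptivity are unrestricted.

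**Theorem 2 (Lower bound).** *Let $1\le s\le n$, $Q\ge1$, $L,\Delta_f,\sigma>0$, and $M_0=1+\sqrt{QL\Delta_f/(s\sigma^2)}$. Suppose $m\ge CM_0(s+\log(2QM_0))$. For every randomized algorithm whose only access to the problem is $Q$ product queries, there is an instance satisfying the assumptions with $\kappa=C\log(en)$ on which its output obeys*
$$\mathbb E\|\nabla f(\widehat W)\|^2\ge c\min\Big\{L\Delta_f,\ \sqrt{sL\Delta_f\sigma^2/Q}\Big\}.$$
*All true and stochastic gradients of this instance vanish outside the first $s$ columns.*

**Remark 1 (Reading the bounds).**

- **Comparison with TSR.** At $s=r$, (3) replaces $T^{-1/3}$ by $\tilde O((NT)^{-1/2})$ and has no mismatch term. At each point, its residual $\operatorname{tail}_r$ is the smallest approximation error that any rank-$r$ bases could have. Larger $s$ removes this residual too, in the same run.
- **Optimality.** Our method makes at most $Q=rNT$ queries. Corollary 1(a) is therefore tight up to $O(q^2)$ whenever the first term of $\varepsilon_s$ dominates and is at most $L\Delta_f$. With $\mathcal B=m$, this holds for all large $T$, uniformly in $m$. With $\mathcal B=r^2$, it holds for example on the instances of Theorem 2 as $\sigma\to\infty$ with $T/\sigma^2$ fixed and large.
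- **The threshold $p=4$.** Theorem 2 with $s=n$, together with $\|G\|_{S_p}^2\ge n^{2/p-1}\|G\|^2$, matches the second term in Corollary 1(b). Taking $s=1$ matches the first term: one product then reveals a whole gradient, so $Q=NT$ suffices. A polynomial factor in $n$ is thus unavoidable precisely for $p<4$.

## 4 Conclusion

Within the memory and payload of TSR, gradients of intrinsic dimension $s$ cost a factor $s/r$ in the leading number of steps, up to logarithms. No method limited to $r$ products per gradient does better.

The result concerns a modified algorithm, which makes one update per epoch, uses no momentum, and has a frame $V_j$ that is a contraction. We do not analyze Adam or report experiments. The $\log^2 n$ gap, the optimal $1/T$ term, and the need for the tail condition in (1) remain open.

---

**Road Map.** Appendix A proves Theorem 1 and Corollary 1, and Appendix B proves Theorem 2. We use two classical inequalities [15]. Weyl's inequality gives $\lambda_{a+k}(X)\le\lambda_a(Y)$ when $\operatorname{rank}(X-Y)\le k$. Horn's inequality gives $\prod_{i\le a}\lambda_i(XY)\le\prod_{i\le a}\lambda_i(X)\lambda_i(Y)$.

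## A Detailed Convergence Analysis

In Parts 1–4 we fix an epoch and condition on its weights $W$ and scale $s$. For the analysis, we run all $q$ rounds regardless of $J$. Let $G=\nabla f(W)$, and let $G_j$ be $G$ for odd $j$ and $G^\top$ for even $j$. Define
$$\nu_s:=\frac{qr\sigma^2}{sNb_s},\qquad \phi_r(G):=\max_{i\le r}i\,\lambda_i(G)^2,\qquad \phi_s(G):=r\,\lambda_s(G)^2\quad(s\ge2r).$$

### A.1 Part 1: Deflation reduces the sketched variance

**Lemma 1.** *For every round $j$, $\mathbb E\|(A_j-G_j)V_j\|^2\le40\nu_s$.*

*Proof.* In the orientation of round $j$, let $\Sigma=\frac1N\sum_i\mathbb E\,\Xi_i^\top\Xi_i$. Since $A_j$ is independent of $V_j$, the left side equals $\mathbb E\operatorname{tr}(V_j^\top\Sigma V_j)/(Nb_s)$. If $s=r$, the claim follows from $\|V_j\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma\le\sigma^2$. Assume now that $s\ge2r$.

**Step 1: One probe sees the covariance.** Write $w=\sum_{a=1}^pX_a^\top z_a$, where $p=Nd\ge\kappa$ and the $X_a$ are the independent gradient differences. Let $\hat w=w/\|w\|$, with the convention $0/0=0$.

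Given the $X_a$, the probe is Gaussian with covariance $S=\sum_aX_a^\top X_a$. Thus, for fixed $v$,
$$\mathbb E_z[\langle w,v\rangle^2\|w\|^2]=v^\top Sv\operatorname{tr}S+2v^\top S^2v\le3\,v^\top Sv\operatorname{tr}S.$$
Cauchy–Schwarz gives $\mathbb E_z\langle\hat w,v\rangle^2\ge v^\top Sv/(3\operatorname{tr}S)$.

Each $\mathbb E\|X_a\|^2$ is at most $2\sigma^2$. Jensen's inequality, applied to the other summands of $\operatorname{tr}S$, yields
$$\mathbb E\langle\hat w,v\rangle^2\ge\frac13\sum_a\mathbb E\frac{\|X_av\|^2}{\|X_a\|^2+2p\sigma^2}\ge\frac1{18p\sigma^2}\sum_a\mathbb E\big[\|X_av\|^2\mathbf 1\{\|X_a\|^2\le4\kappa\sigma^2\}\big].$$

We have $\sum_a\mathbb E\|X_av\|^2=2p\,v^\top\Sigma v$. By (1) and $\|\Xi-\Xi'\|\le2\max\{\|\Xi\|,\|\Xi'\|\}$, the indicator removes at most $8\sigma^2\|v\|^2/n$ from each term. Therefore
$$v^\top\Sigma v\le9\sigma^2\,\mathbb E\langle\hat w,v\rangle^2+4\sigma^2\|v\|^2/n.\tag{4}$$

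**Step 2: Telescope.** Let $v_0$ be a column of $Z_{j-1}$, and let $v_u$ be its value after $u$ independent probes. Since $\|v_{u+1}\|^2=\|v_u\|^2-\langle\hat w_{u+1},v_u\rangle^2$, we have
$$\sum_{u=0}^{k_s}\mathbb E\langle\hat w_{u+1},v_u\rangle^2\le1.$$
Apply (4) to $v_u$, average over $u$, and sum over the $r$ columns. As $k_s+1\ge s/(4q)$,
$$\mathbb E\operatorname{tr}(V_j^\top\Sigma V_j)\le r\sigma^2\Big(\frac9{k_s+1}+\frac4n\Big)\le\frac{40qr\sigma^2}s.\qquad\blacksquare$$

### A.2 Part 2: Singular values of a perturbed product

Let $P=A_q\cdots A_1$ and $\mathcal E=\sum_j\|A_j-G_j\|^2$. The next lemma is deterministic and needs no spectral gap.

**Lemma 2.** *For $1\le a\le i\le n$,*
$$\lambda_i(G)^2\le2\lambda_a(P)^{2/q}+\frac{2\mathcal E}{i-a+1}.$$

*Proof.* Fix $\mu>\lambda_a(P)^{1/q}$. For a subspace $F$, let $\|X|_F\|$ denote the Frobenius norm of the restriction of $X$ to $F$.

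**Step 1: Keep only expanding directions.** Let $F_0$ be spanned by the top $i$ right singular vectors of $G$. Split $F_{j-1}=F'\oplus F''$ orthogonally along the right singular vectors of $A_j|_{F_{j-1}}$, putting those with singular value at least $\mu$ in $F'$. Set $F_j=A_jF'$.

Let $h=\dim F_q$. Pulling $F_q$ back through the bijections $A_j:F'\to F_j$ gives an $h$-dimensional subspace on which $\|Px\|\ge\mu^q\|x\|$. Since $\mu^q>\lambda_a(P)$, we get $h<a$.

**Step 2: Bound the energy lost in one round.** Let $\Pi$ project onto $F_j$, and put $E_j=A_j-G_j$. Since $G_{j+1}=G_j^\top$ and $(I-\Pi)A_j$ vanishes on $F'$,
$$\|G_{j+1}|_{F_j}\|^2=\|\Pi G_j\|^2\ge\|\Pi G_j|_{F'}\|^2\ge\|G_j|_{F'}\|^2-\|E_j|_{F'}\|^2.$$
Also $\|G_j|_{F''}\|^2\le2\mu^2\dim F''+2\|E_j|_{F''}\|^2$. Together these give
$$\|G_j|_{F_{j-1}}\|^2-\|G_{j+1}|_{F_j}\|^2\le2\mu^2\dim F''+2\|E_j\|^2.$$

**Step 3: Sum over rounds.** The discarded dimensions add up to $i-h$, and $\|G_{q+1}|_{F_q}\|^2\le\|G\|_{(h)}^2$. Hence
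$$(i-h)\lambda_i(G)^2\le\|G\|_{(i)}^2-\|G\|_{(h)}^2\le2\mu^2(i-h)+2\mathcal E.$$
Divide by $i-h\ge i-a+1$ and let $\mu\downarrow\lambda_a(P)^{1/q}$. $\blacksquare$

### A.3 Part 3: The deflated iteration still finds the gradient

**Lemma 3.** *Let $y=\frac1q\sum_j\|Y_j\|^2$. Then $\phi_s(G)\le1200\,\mathbb Ey+8\nu_s$.*

*Proof.* **Step 1: Deflation has low rank.** Write $V_j=D_jZ_{j-1}$, where $D_j$ is the product of the projections in round $j$. Put $\widetilde P=A_qD_q\cdots A_1D_1$. Each $D_j-I$ has rank at most $k_s$, so $\widetilde P-P$ has rank at most $qk_s$. Thus
$$\lambda_{a+qk_s}(P)\le\lambda_a(\widetilde P).\tag{5}$$
The weights are fixed and the probes do not involve the frames, so $\widetilde P$ is independent of $Z_0$.

**Step 2: Growth forces large sketches.** By construction, $\widetilde PZ_0=Z_qC_q\cdots C_1$ and $\|C_j\|=\|Y_j\|$. For $a\le r$, Horn's inequality and the AM–GM inequality give
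$$\lambda_a(\widetilde PZ_0)^{2/q}\le\prod_j\big(\|Y_j\|^2/a\big)^{1/q}\le y/a.$$
Let the columns of $E$ be the top $r$ right singular vectors of $\widetilde P$, and set $\omega=\lambda_r(E^\top Z_0)$. Then $\lambda_a(\widetilde PZ_0)\ge\omega\lambda_a(\widetilde P)$.

**Step 3: Use the random start.** Write $Z_0=\Omega(\Omega^\top\Omega)^{-1/2}$ with $\Omega$ standard Gaussian. Given $\widetilde P$, the matrix $E^\top\Omega$ is an $r\times r$ standard Gaussian matrix. The distance from any of its columns to the span of the others is distributed as $|\mathcal N(0,1)|$.

With probability at least $3/4$, all these distances exceed $1/(4r)$, and then $\lambda_r(E^\top\Omega)\ge1/(4r^{3/2})$. By Markov's inequality, $\|\Omega\|\le2\sqrt{nr}$ with probability at least $3/4$. So with probability at least $1/2$ we have $\omega^2\ge1/(64n^5)$, and hence $\omega^{2/q}\ge e^{-5}$. Step 2 now gives
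$$a\,\mathbb E\lambda_a(\widetilde P)^{2/q}\le300\,\mathbb Ey\qquad(a\le r).\tag{6}$$

**Step 4: Combine.** Note that $\mathbb E\mathcal E\le q\sigma^2/(Nb_s)=(s/r)\nu_s$.

If $s\ge2r$, use Lemma 2 with $i=s$ and $a=r+qk_s$, so that $i-a+1\ge s/4$. By (5) and (6), $r\lambda_s(G)^2\le600\,\mathbb Ey+8\nu_s$.

If $s=r$, then $\widetilde P=P$. For each $i\le r$, use Lemma 2 with $a=\lceil i/2\rceil$. By (6), $i\lambda_i(G)^2\le1200\,\mathbb Ey+4\nu_r$. $\blacksquare$

### A.4 Part 4: Descent in one epoch

**Lemma 4.** *The updated weights $W^+$ satisfy*
$$\mathbb Ef(W^+)\le f(W)-\frac{\phi_s(G)}{2400L}+\frac{41\nu_s}L.$$

*Proof.* Given $J=j$, the update is $-Y_jV_j^\top/L$ up to transposition, and $\|V_j\|_{\rm op}\le1$. By smoothness, $f$ changes by at most
$$-\frac1L\langle G_jV_j,Y_j\rangle+\frac1{2L}\|Y_j\|^2.$$
Unbiasedness and Lemma 1 give
$$\mathbb E\langle G_jV_j,Y_j\rangle=\mathbb E\|G_jV_j\|^2\ge\mathbb E\|Y_j\|^2-40\nu_s.$$
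Averaging over $j$, the expected change is at most $-\mathbb Ey/(2L)+40\nu_s/L$. Now apply Lemma 3. $\blacksquare$

### A.5 Part 5: Summing over epochs and scales

**Step 1: Bound the total noise.** The choice of $b_s$ gives
$$\frac{\nu_s}{H_s}\le\frac{r\sigma^2}{sNb_s^2}\le\frac{L\Delta_f}T.\tag{7}$$
Call a scale *short* if $H_s\le T$. An epoch with any other scale does not finish within the horizon, so we may suppress its update.

Let epoch $e$ have weights $X_e$ and scale $s_e$. Let $I_e$ indicate that it starts before step $T$. Both $I_e$ and $X_e$ are determined before $s_e$ is drawn. The short epochs with $I_e=1$ have total length at most $2T$, so by (7) their values $\nu_{s_e}$ sum to at most $2L\Delta_f$.

**Step 2: Short scales.** Put
$$\zeta=\sum_{s\in\mathcal S}\frac{\pi_s}{H_s},\qquad \psi(W)=\sum_{s\text{ short}}\frac{\pi_s\phi_s(\nabla f(W))}{H_s}.$$
Multiply Lemma 4 by $I_e$, average over $s_e$, and telescope. This yields
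$$\zeta^{-1}\,\mathbb E\sum_eI_e\psi(X_e)\le CL\Delta_f.$$
Since $\mathbb EH_{s_e}=\zeta^{-1}\sum_s\pi_s\le3q/\zeta$,
$$\sum_{t<T}\mathbb E\psi(W_t)\le\mathbb E\sum_eI_eH_{s_e}\psi(X_e)\le CqL\Delta_f.$$

**Step 3: The remaining scales.** Condition on the sequence of scales, and sum Lemma 4 over the epochs completed by a step $t<T$. By (7), $\mathbb Ef(W_t)-\inf f\le42\Delta_f$. Since $\|\nabla f\|^2\le2L(f-\inf f)$, we get $\mathbb E\|\nabla f(W_t)\|^2\le84L\Delta_f$.

Scales that are not short have $\phi_s(G)/H_s\le\|G\|^2/T$. Adding them to Step 2 gives
$$\frac1T\sum_{t<T}\mathbb E\sum_{s\in\mathcal S}\frac{\pi_s\phi_s(\nabla f(W_t))}{H_s}\le\frac{CqL\Delta_f}T.\tag{8}$$

**Step 4: Proof of Theorem 1.** The definitions give $H_sL\Delta_f/T\le2q(r/s)\varepsilon_s$. Since $\sum_{i\le r}1/i\le q$, we have
$$\sum_{i<2r}\lambda_i(G)^2\le2q\,\phi_r(G),\qquad\sum_{s\le i<2s}\lambda_i(G)^2\le\frac sr\phi_s(G)\quad(s\ge2r).$$
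These blocks cover all indices, and $\varepsilon_s$ increases with $s$. Therefore
$$\sum_i\frac{\lambda_i(G)^2}{\varepsilon_{\max\{i,r\}}}\le2\sum_{s\in\mathcal S}\frac{s\,\pi_s\phi_s(G)}{r\varepsilon_s}\le\frac{4qT}{L\Delta_f}\sum_{s\in\mathcal S}\frac{\pi_s\phi_s(G)}{H_s}.$$
With (8), this proves (2). Keeping only the terms $i\le s$ gives $\mathbb E\|\nabla f(\widehat W)\|_{(s)}^2\le Cq^2\varepsilon_s$. This proves (3) and Corollary 1(a).

**Step 5: Proof of Corollary 1(b).** The condition on $T$ gives $\varepsilon_s\le2\sqrt{s/r}\,\varepsilon$ for all $r\le s\le n$. Put $a_i=\lambda_i(G)^2$, $a_{n+1}=0$ and $\theta_i=\min\{1,\sqrt{r/i}\}$. The triangle inequality in $\ell_{p/2}$ and summation by parts give
$$\|G\|_{S_p}^2\le\sum_i(a_i-a_{i+1})\,i^{2/p},\qquad\sum_i(a_i-a_{i+1})\,i\theta_i\le\sum_ia_i\theta_i.$$
Moreover, $i^{2/p}/(i\theta_i)\le\max\{1,n^{2/p-1/2}r^{-1/2}\}$. For $G=\nabla f(\widehat W)$, (2) bounds $\mathbb E\sum_ia_i\theta_i$ by $Cq^2\varepsilon$. $\blacksquare$

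## B Detailed Lower-Bound Analysis

### B.1 Part 1: A chain whose gradient blocks have small operator norm

**Step 1: The scalar chain.** Let $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$, and $\Psi(x)=0$ otherwise. Let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-t^2/2}dt$, and
$$F_M(x)=-\Phi(x_1)+\sum_{j=2}^M\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big],\qquad F_0=0.$$
We use the following facts from [12], collected in [13, Lemma 2].

- $F_M(0)-\inf F_M\le12M$.
- $\nabla F_M$ is $152$-Lipschitz, and $\|\nabla F_M\|_\infty\le23$.
- If $|x_M|\le1$, some $j$ satisfies $|x_j|\le1$ and $|\partial_jF_M(x)|>1$.

**Step 2: Matrix coordinates.** Let $D\ge s$. For $X\in\mathbb R^{D\times s}$, let $\operatorname{sn}X$ be obtained by applying $\sin$ to the singular values of $X$. For an orthonormal frame $O\in\mathbb R^{D\times s}$, define $h_O(X)=\langle O,\operatorname{sn}X\rangle$.

With $\bar X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, we have $h_O(X)=\frac12\operatorname{tr}(\bar O\sin\bar X)$. By Duhamel's formula, $\nabla h_O(X)$ is the upper-right block of the symmetric matrix
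$$\operatorname{Re}\int_0^1e^{\mathrm it\bar X}\,\bar O\,e^{\mathrm i(1-t)\bar X}\,dt.$$
Hence $\nabla h_O(0)=O$ and $\|\nabla h_O\|_{\rm op}\le1$. Since $\|e^{\mathrm it\bar X}-e^{\mathrm it\bar X'}\|\le t\|\bar X-\bar X'\|$, the map $\nabla h_O$ is $1$-Lipschitz.

**Step 3: The objective.** In this appendix, $W$ is a vertical stack of blocks $W_1,\dots,W_M\in\mathbb R^{D\times s}$, and the initial point is $0$. The objective ignores all further rows and columns. Take independent uniform frames $O_1,\dots,O_M$, let $R=10^4$, and set
$$x_j(W)=\frac Rs\,h_{O_j}\Big(\frac{\sqrt s\,W_j}R\Big),\qquad f_M(W)=F_M(x(W))+\frac1{10}\|W\|^2.$$
By Step 2, $\nabla x_j$ has operator norm at most $s^{-1/2}$ and Frobenius norm at most $1$, and it is $(1/R)$-Lipschitz. So $\nabla f_M$ is $153$-Lipschitz, and the initial gap is at most $12M$.

**Step 4: Unfinished chains have large gradients.** We claim that
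$$|x_M(W)|\le1\quad\Longrightarrow\quad\|\nabla f_M(W)\|\ge1/4.\tag{9}$$
Take $j$ from Step 1, and let $g=\partial_jF_M\,\nabla x_j+W_j/5$ be the $j$-th gradient block. If $\|W_j\|>117$, then $\|g\|\ge117/5-23>1/4$.

Otherwise, let $\Theta=O_j/\sqrt s$, which has unit norm. Then $\|\nabla x_j-\Theta\|\le117/R$ and $|\langle\Theta,W_j\rangle|\le1+117^2/(2R)<1.7$. Thus $|\langle\Theta,g\rangle|\ge0.98-0.34>1/4$.

**Step 5: A block is hard to guess.** Write a standard Gaussian $D\times s$ matrix in polar form, $\Gamma=OS$. The factors are independent, $O$ is uniform, and $\mathbb ES=\alpha I$ for a scalar $\alpha$.

We have $\mathbb E\operatorname{tr}S^2=Ds$ and $\mathbb E\operatorname{tr}S^4=Ds(D+s+1)$, so Hölder's inequality gives $\alpha^2\ge D/3$. Jensen's inequality gives $\mathbb Ee^{\alpha\langle O,X\rangle}\le e^{\|X\|^2/2}$ for all $X$. Since $\|\operatorname{sn}X\|^2\le s$, for every fixed $W$,
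$$\mathbb P(|x_j(W)|>1/2)\le2e^{-c_1Ds},\qquad c_1=1/(24R^2).\tag{10}$$

### B.2 Part 2: Each block costs many products

**Step 1: The oracle.** Let $\operatorname{prog}(W)$ be the largest $j$ with $|x_j(W)|>1/2$, or $0$ if there is none. The oracle adds independent $\mathcal N(0,\bar\sigma^2/(2Ds))$ noise to the entries of blocks $\operatorname{prog}(W)$ and $\operatorname{prog}(W)+1$, whenever these exist.

The variance is at most $\bar\sigma^2$, and $\mathbb E\exp(\|\Xi\|^2/(4\bar\sigma^2))\le\sqrt2$. So (1) holds with $\kappa=C\log(en)$.

By averaging over its seed, we may assume that the algorithm is deterministic. Treat its output as query point number $Q+1$. Let $T_j$ be the first index whose point has progress at least $j$, or $\infty$ if there is none, so that $T_0=1$. Put $Q_0=\lfloor c_2s\bar\sigma^2\rfloor$ for a small constant $c_2$, and define
$$\mathcal A_j=\{T_j\le\min(T_{j-1}+Q_0,\ Q+1)\}.$$

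**Step 2: A reference oracle.** Fix $j$. Let $\mathbb P'$ be the law of the run in which the oracle uses $F_{j-1}$ in place of $F_M$ and computes progress from $x_1,\dots,x_{j-1}$ only. Under $\mathbb P'$, all query points are independent of $O_j,\dots,O_M$. By (10),
$$\mathbb P'(\mathcal A_j)\le2(Q+1)Me^{-c_1Ds}.$$

Recall that $\Psi=\Psi'=0$ on $(-\infty,1/2]$. The two oracles therefore agree at points of true progress at most $j-2$. At progress $j-1$ they have the same noise law. Their means then differ by a matrix $B$ supported on the noisy blocks, with $\|B\|_{\rm op}^2\le C/s$.

**Step 3: Change of measure.** Condition on the frames, and consider the answers with index below $t^*=\min(T_j,T_{j-1}+Q_0,Q+1)$. These answers determine $\mathcal A_j$, and at most $Q_0$ of them have a mean shift.

For such a query, restrict to the noisy submatrix. Orthonormalize the query vector against earlier vectors applied to the same sample from the same side. For a right query $v$, the new information is the answer projected off the earlier left query vectors for that sample. Given the past, this is an isotropic Gaussian vector with mean shift of norm at most $\|Bv\|$. Left queries are symmetric.

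The likelihood ratio is therefore
$$\Lambda=\exp\sum_{t<t^*}\big(\langle\delta_t,g_t\rangle-\tfrac12\|\delta_t\|^2\big).$$
Here the $g_t$ are conditionally standard Gaussian under $\mathbb P'$ and the $\delta_t$ are predictable. For small enough $c_2$,
$$\sum_{t<t^*}\|\delta_t\|^2\le CDQ_0/\bar\sigma^2\le c_1Ds/2.$$
Since $\mathbb E'[\Lambda^2e^{-\sum\|\delta_t\|^2}]=1$, Cauchy–Schwarz gives
$$\mathbb P(\mathcal A_j)\le\sqrt{\mathbb E'\Lambda^2\cdot\mathbb P'(\mathcal A_j)}\le\sqrt{2(Q+1)M}\,e^{-c_1Ds/4}.$$

Take $D=s+\lceil C\log(2QM)\rceil$. With probability at least $1/2$, no $\mathcal A_j$ occurs. In that case, $T_M\le Q+1$ would force $Q\ge M(Q_0+1)$. By (9),
$$Q<c_2Ms\bar\sigma^2\quad\Longrightarrow\quad\mathbb E\|\nabla f_M(\widehat W)\|^2\ge1/32.\tag{11}$$

### B.3 Part 3: Rescaling

For a small constant $c_3$, let
$$\gamma^2=c_3\min\Big\{L\Delta_f,\sqrt{sL\Delta_f\sigma^2/Q}\Big\},\qquad M=\Big\lfloor\frac{L\Delta_f}{1836\gamma^2}\Big\rfloor\ge1,\qquad\bar\sigma=\sigma/\gamma.$$
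Set
$$f(W)=\frac{153\gamma^2}L\,f_M\Big(\frac{LW}{153\gamma}\Big),$$
and multiply the noise by $\gamma$. This instance has an $L$-Lipschitz gradient, gap at most $\Delta_f$, and variance at most $\sigma^2$. It uses $MD\le m$ rows, because $M\le CM_0$.

For small $c_3$, the hypothesis of (11) holds, so $\mathbb E\|\nabla f(\widehat W)\|^2\ge\gamma^2/32$ on average over the frames. Some fixed choice of frames attains at least this value, which proves Theorem 2. $\blacksquare$
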